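\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\gs}{\overline{g}}
\newcommand{\qs}{\overline{q}}
\newcommand{\gv}{\overline{\overline{g}}}
\newcommand{\qv}{\overline{\overline{q}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\title{\textbf{\large Asymptotically Sharp Estimates between Scalar and Vectorial Optimal Controls in Simultaneous Distributed-Boundary Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A steady temperature in a bounded Lipschitz domain is controlled by the internal energy $g$, with cost $M_1$, and by a nonnegative heat flux $q$, with cost $M_2$. Up to a null set, the boundary consists of two open portions. The flux acts on one, and the other carries a Robin condition with coefficient $\alpha$ or a Dirichlet condition ($\alpha=\infty$). Gariboldi and Tarzia (2015) compared the vectorial optimal control with the two scalar optimal controls, with constants of order $1/M_1$ and $1/M_2$. We extend their estimates to an arbitrary starting control, and we study the best constants when $M_1\to0$, uniformly for $\alpha$ bounded away from zero. If $M_1=M_2=M$, the best constants for the flux and for the internal energy are asymptotic to $2^{-3/4}\sigma M^{-7/8}$ and $\sqrt3\,2^{-3/4}\sigma M^{-7/8}$, where $\sigma$ is the norm of the flux-to-state operator. A generic fixed desired state attains each of these values along a sequence of costs. For arbitrary $M_2$, the flux constant changes its law at $M_2=M_1^{3/4}/\sqrt2$, and this change is caused by the restriction $q\ge0$. We also find the exact worst-case rate of the iteration which solves the two scalar problems in turn.
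\end{abstract}

\textbf{keywords:} Simultaneous optimal control problems, mixed elliptic problems, control constraints, best constants, lower bounds, alternating minimization.

\section{\large Introduction}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $\Gamma_1$ and $\Gamma_2$ be disjoint, nonempty, relatively open subsets of $\Gamma$ whose union has full surface measure. These hypotheses hold throughout the paper. The temperature $u$ solves one of the heat conduction problems
\begin{equation}
-\Delta u=g\ \text{ in }\Omega,\qquad u\big|_{\Gamma_1}=b,\qquad -\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q, \label{P}
\end{equation}
\begin{equation}
-\Delta u=g\ \text{ in }\Omega,\qquad -\frac{\partial u}{\partial n}\Big|_{\Gamma_1}=\alpha(u-b),\qquad -\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q, \label{Pa}
\end{equation}
where $\alpha>0$ and $b$ is the trace of a function of $H^1(\Omega)$. We treat (\ref{P}) as the case $\alpha=\infty$ of (\ref{Pa}), and we put
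\[
H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\quad V=H^1(\Omega),\quad U_{ad}=\{q\in Q:\ q\ge0\},
\]
\[
V_\alpha=V,\qquad a_\alpha(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx+\alpha\int_{\Gamma_1}uv\,d\gamma\qquad(\alpha<\infty),
\]
\[
V_\infty=\{v\in V:\ v|_{\Gamma_1}=0\},\qquad a_\infty(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx.
\]
We write $\lambda_\alpha$ for the coerciveness constant of $a_\alpha$ on $V_\alpha$, $\gamma_0$ for the trace operator, and $u_{(g,q)}$ for the weak solution corresponding to $(g,q)\in H\times Q$. The flux-to-state operator $S:Q\to H$ and its norm are defined by
\[
Sq\in V_\alpha,\quad a_\alpha(Sq,v)=(q,v)_Q\quad\forall v\in V_\alpha;\qquad \sigma=\|S\|.
\]

Given a desired state $z_d\in H$ and costs $M_1,M_2>0$, let
\[
J(g,q)=\frac12\|u_{(g,q)}-z_d\|_H^2+\frac{M_1}2\|g\|_H^2+\frac{M_2}2\|q\|_Q^2.
\]
The \emph{vectorial} optimal control $(\gv,\qv)$ is the unique minimizer of $J$ on $H\times U_{ad}$. The \emph{scalar} optimal controls are the minimizer $\gs(q)$ of $J(\cdot,q)$ on $H$ and the minimizer $\qs(g)$ of $J(g,\cdot)$ on $U_{ad}$. We ask how accurately the two scalar problems, solved one after the other, locate the vectorial optimal control. More precisely, we consider the estimates
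\begin{align}
\|\gs-\gv\|_H&\le C_1\|u_{(g,\qs)}-u_{(\gs,\qs)}\|_H&&\forall g\in H,\ \text{ with }\qs=\qs(g),\ \gs=\gs(\qs),\label{E1}\\
\|\qs-\qv\|_Q&\le C_2\|u_{(\gs,q)}-u_{(\gs,\qs)}\|_H&&\forall q\in Q,\ \text{ with }\gs=\gs(q),\ \qs=\qs(\gs).\label{E2}
\end{align}
Their right-hand sides are computed from the scalar problems alone. We denote by $\kappa_i(z_d)$ the smallest possible $C_i$, and we put $\kappa_i=\sup_{z_d\in H}\kappa_i(z_d)$.

The scalar problems were studied in Gariboldi and Tarzia (2003, 2008), and the vectorial problem in Gariboldi and Tarzia (2015). Theorem 3.2 of the last paper is the case $g=\gv$, $q=\qv$, $\alpha=\infty$ of (\ref{E1})--(\ref{E2}), with the constants
\begin{equation}
C_1=\frac1{\lambda_\alpha M_1},\qquad C_2=\frac{\|\gamma_0\|}{\lambda_\alpha M_2}.\label{GT}
\end{equation}
In that case both sides vanish, because $\qs(\gv)=\qv$ and $\gs(\qv)=\gv$. For this reason we pose the question of the best constants for an arbitrary starting control. The same paper obtains $(\gv,\qv)$ from a contraction $W$, when $q$ is unrestricted and the costs are large. A parabolic comparison was given in Tarzia, Bollo and Gariboldi (2020), and explicit solutions in Bollati, Gariboldi and Tarzia (2020). A discrete version of $W$, under the same condition on the costs, appears in Bollo, Gariboldi and Tarzia (2023).

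In Section 2, we reduce (\ref{E1}) and (\ref{E2}) to one equation on $\Gamma_2$, and we show that they always hold with the constants (\ref{GT}).

In Section 3, we study the limit $M_1\to0$. The internal energy then compensates a flux inside a boundary layer of width $M_1^{1/4}$. This adds to the cost $M_2$ of a fixed flux the effective cost
\[
\mu=\frac{M_1^{3/4}}{\sqrt2}.
\]

In Section 4, we prove the main results. When $M_1\to0$, uniformly in $M_2>0$ and in $\alpha\in[\alpha_0,\infty]$ for any $\alpha_0>0$,
\[
\kappa_2\sim\begin{cases}\dfrac{\sigma}{M_2+\mu}&\text{if }M_2\ge\mu,\\[3mm]
\dfrac{\sigma}{2\sqrt{M_2\,\mu}}&\text{if }M_2\le\mu,\end{cases}
\qquad\qquad
\kappa_1\sim\frac{\sqrt3}2\sqrt{\frac{\mu}{M_1}}\ \frac{\sigma}{M_2+\mu}.
\]
For the upper bound on $\kappa_1$ we also assume that $\Gamma$ is of class $C^1$ or that $M_2\le\mu/2$. Thus, for equal costs $M$, the order $M^{-1}$ in (\ref{GT}) can be lowered to $M^{-7/8}$ and no further. The examples for $M_2<\mu$ are built from finely distributed sets which fill the fraction $M_2/\mu$ of $\Gamma_2$, outside which the restriction $q\ge0$ is active. We show that the second law for $\kappa_2$ fails without this restriction. We also show that a generic fixed $z_d$ attains each constant along a subsequence of the costs.

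In Section 5, we consider the operator $q\mapsto\qs(\gs(q))$, which is a contraction in a suitable norm for all costs. In the same limit, its worst-case rate $\rho$ satisfies $1-\rho\sim(M_2+\mu)/(M_2+\sigma^2)$.

Several ideas used below are known. An approximate control is viewed as the solution of a perturbed problem in Tr\"oltzsch and Volkwein (2009), where the error constant is the inverse of the cost. The dependence of finite element error constants on the cost is studied in Gaspoz, Kreuzer, Veeser and Wollner (2019, 2025). Boundary layers for cheap controls go back to Lions (1973), and the replacement of finely mixed sets by a density to Murat and Tartar (1985). General convergence results for alternating minimization are in Beck and Tetruashvili (2013) and Both (2019). Without restrictions, its rate is the squared cosine of an angle between subspaces, see Aronszajn (1950) and Kayalar and Weinert (1988). Our contribution is the asymptotic value of $\kappa_1$, $\kappa_2$ and $1-\rho$, together with the examples which attain it. We know of no earlier lower bound for (\ref{E1}) or (\ref{E2}).

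\section{\large Scalar and Vectorial Optimal Controls}

\subsection{Elimination of the Internal Energy}

Let $A$ be the self-adjoint operator in $H$ associated with the form $a_\alpha$ on $V_\alpha$, and let $G=A^{-1}$. The state, the adjoint state and the adjoint of $S$ are
\[
u_{(g,q)}=u_{(0,0)}+Gg-Sq,\qquad p_{(g,q)}=G(u_{(g,q)}-z_d),\qquad S^*w=(Gw)|_{\Gamma_2}.
\]
The operators $G$ and $S$ are compact, with $\|G\|\le1/\lambda_\alpha$ and $\sigma\le\|\gamma_0\|/\lambda_\alpha$. They preserve nonnegativity by the weak maximum principle. Since $\Gamma_2$ is open, the traces of smooth functions vanishing on $\Gamma_1$ are dense in $Q$. Hence $S$ is injective and $S^*$ has dense range.

By convexity, the scalar optimal controls are characterized by
\begin{equation}
g=\gs(q)\iff M_1g=-p_{(g,q)},\qquad q=\qs(g)\iff M_2q=(p_{(g,q)})^+\ \text{ on }\Gamma_2,\label{opt}
\end{equation}
and $(\gv,\qv)$ is the only pair which satisfies both conditions. We define
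\[
B=M_1(M_1+G^2)^{-1},\qquad K=S^*BS,\qquad L=S^*B(I-B)S,
\]
\[
\zeta=z_d-u_{(0,0)},\qquad y=p_{(\gv,\qv)}|_{\Gamma_2}.
\]
Then $0\le B\le I$, $B^{-1}=I+G^2/M_1$, $0\le L\le K$, and $K$ is compact.

\begin{lem}\label{elim}
a) For every $q\in Q$ we have $\gs(q)=G(M_1+G^2)^{-1}(Sq+\zeta)$ and
\begin{equation}
p_{(\gs(q),q)}|_{\Gamma_2}=-S^*B\zeta-Kq=y-K(q-\qv),\label{pred}
\end{equation}
\begin{equation}
M_1\|\gs(q)-\gv\|_H^2=(L(q-\qv),q-\qv)_Q.\label{gred}
\end{equation}

b) We have $M_2\qv=y^+$, and $y$ is the unique solution in $Q$ of
\begin{equation}
y+M_2^{-1}Ky^+=-S^*B\zeta.\label{yeq}
\end{equation}
The map $z_d\mapsto y$ is continuous and its image is dense in $Q$.
\end{lem}

\begin{proof}
a) The first condition in (\ref{opt}) reads $(M_1+G^2)g=G(Sq+\zeta)$. It follows that $u_{(\gs(q),q)}-z_d=-B(Sq+\zeta)$, which gives (\ref{pred}). The identity $M_1G^2(M_1+G^2)^{-2}=B(I-B)$ gives (\ref{gred}).

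b) The two equalities follow from (\ref{opt}) and (\ref{pred}). If $y'$ solves (\ref{yeq}) and $q=(y')^+/M_2$, then $(\gs(q),q)$ satisfies both conditions (\ref{opt}), so $q=\qv$ and $y'=y$. The flux $\qv$ minimizes $\frac12((M_2+K)q,q)_Q+(S^*B\zeta,q)_Q$ on $U_{ad}$. Hence $\qv$ and $y$ depend continuously on $\zeta$. Finally, for $v\in H$, the function $y=S^*v$ solves (\ref{yeq}) with $\zeta=-B^{-1}v-Sy^+/M_2$.
\end{proof}

\subsection{Characterization of the Best Constants}

For arbitrary $y,\psi\in Q$, consider the equation
\begin{equation}
M_2e=(y+\psi-Ke)^+-y^+.\label{eeq}
\end{equation}
It says that $e+y^+/M_2$ minimizes $\frac12((M_2+K)q,q)_Q-(y+\psi+Ky^+/M_2,q)_Q$ on $U_{ad}$. Therefore it has a unique solution $e=e(y,\psi)$, which is continuous and positively homogeneous in $(y,\psi)$. For real $s,t$, the number $c=(s+t)^+-s^+$ satisfies $c^2\le ct$. Applying this pointwise in (\ref{eeq}), we get
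\begin{equation}
M_2\|e\|_Q^2+(Ke,e)_Q\le(\psi,e)_Q.\label{energy}
\end{equation}

\begin{thm}\label{char}
a) With $y=p_{(\gv,\qv)}|_{\Gamma_2}$, we have
\begin{equation}
\kappa_1(z_d)=\sup_{0\ne w\in H}\frac{\|L^{1/2}e(y,S^*w)\|_Q}{\sqrt{M_1}\,\|w\|_H},\qquad
\kappa_2(z_d)=\sup_{0\ne r\in Q}\frac{\|e(y,S^*(I-B)Sr)\|_Q}{\|Sr\|_H}.\label{kappa}
\end{equation}

b) The functions $z_d\mapsto\kappa_i(z_d)$ are lower semicontinuous, and $\kappa_i$ is the supremum of the corresponding expression in (\ref{kappa}) over all $y\in Q$.

c) We have $\kappa_1\le\|G\|/M_1$ and $\kappa_2\le\sigma/M_2$. In particular, (\ref{E1}) and (\ref{E2}) hold with the constants (\ref{GT}).
\end{thm}

\begin{proof}
a) In the situation of (\ref{E1}), put $e=\qs-\qv$ and $w=u_{(g,\qs)}-u_{(\gs,\qs)}=G(g-\gs)$. By (\ref{pred}),
\[
p_{(g,\qs)}|_{\Gamma_2}=y-Ke+S^*w.
\]
Thus (\ref{opt}) gives $e=e(y,S^*w)$, and (\ref{gred}) gives $M_1\|\gs-\gv\|_H^2=(Le,e)_Q$. Conversely, for $w\in D(A)$, take $e=e(y,S^*w)$ and $g=\gs(\qv+e)+Aw$. The same computation shows that $\qs(g)=\qv+e$, so this $w$ occurs. Since $D(A)$ is dense in $H$, the first formula follows.

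In the situation of (\ref{E2}), put $e=\qs-\qv$ and $r=q-\qs$. Then $u_{(\gs,\qs)}-u_{(\gs,q)}=Sr$ and
\[
p_{(\gs,\qs)}|_{\Gamma_2}=y-K(e+r)+S^*Sr=y-Ke+S^*(I-B)Sr.
\]
Hence $e=e(y,S^*(I-B)Sr)$. Conversely, every $r\in Q$ occurs: define $e$ by this formula and take $q=\qv+e+r$.

b) The expressions in (\ref{kappa}) are suprema of continuous functions of $y$, so they are lower semicontinuous on $Q$. Both assertions now follow from Lemma \ref{elim} b).

c) For $\psi=S^*(I-B)Sr$, (\ref{energy}) gives $M_2\|e\|_Q\le\sigma\|Sr\|_H$. For $\psi=S^*w$, it gives $\|B^{1/2}Se\|_H\le\|B^{-1/2}w\|_H$. Therefore
\[
(Le,e)_Q\le\|I-B\|\,\|B^{-1}\|\,\|w\|_H^2=\frac{\|G\|^2}{M_1}\|w\|_H^2.\qedhere
\]
\end{proof}

\section{\large Convergence when $M_1\rightarrow0^+$}

In this section the parameters run through a sequence, indexed by $k$, such that
\begin{equation}
M_1\to0,\qquad\alpha\to\widehat\alpha\in(0,\infty].\label{seq}
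\end{equation}
We omit the index $k$ on parameters and operators. The objects associated with $\widehat\alpha$ are denoted by $\widehat G$, $\widehat S$, $\widehat\sigma$, and $C$ denotes constants independent of $k$. We put
\[
h=M_1^{1/4},\qquad \mu=h^3/\sqrt2,\qquad N(f)^2=\mu^{-1}(Kf,f)_Q\quad(f\in Q).
\]

\begin{lem}\label{alpha}
If $w_k\rightharpoonup w$ in $H$, then $Gw_k\rightharpoonup\widehat Gw$ in $V$. Moreover, $\|S-\widehat S\|\to0$, and so $\sigma\to\widehat\sigma>0$.
\end{lem}

\begin{proof}
By uniform coerciveness, $\|Gw_k\|_V$ and $a_\alpha(Gw_k,Gw_k)$ are bounded. Every weak limit point therefore belongs to $V_{\widehat\alpha}$. It solves the limit problem, because $V_{\widehat\alpha}\subset V_\alpha$ for large $k$. In the same way, $f_k\rightharpoonup f$ in $Q$ implies $Sf_k\to\widehat Sf$ weakly in $V$ and strongly in $H$. Thus $(S-\widehat S)f_k\to0$ for every weakly convergent sequence, also along subsequences. This gives the convergence in norm.
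\end{proof}

Let $d(x)=\operatorname{dist}(x,\R^n\setminus\Omega)$, and let $\nu$ be the \emph{inner} unit normal. At each point $x$ where $\Gamma$ is differentiable, hence almost everywhere on $\Gamma$,
\begin{equation}
h^{-1}d(x+h\xi)\to(\xi\cdot\nu(x))^+\quad\text{locally uniformly in }\xi\in\R^n.\label{blow}
\end{equation}

\begin{lem}\label{layer}
Let $h\to0$, and let $Z_h$ be continuous functions on $\Omega$ with $|Z_h|\le Ce^{-d/h}$. Assume that, for some continuous function $Z$, we have $Z_h(x+h\xi)\to Z(\xi\cdot\nu(x))$ for almost every $x\in\Gamma$ and all $\xi$ with $\xi\cdot\nu(x)>0$. If $v_h\rightharpoonup v$ in $V$, then
\[
\frac1h\int_\Omega Z_hv_h^2\,dx\to\int_0^\infty Z(t)\,dt\int_\Gamma v^2\,d\gamma.
\]
\end{lem}

\begin{proof}
Compact subsets of $\Omega$ do not contribute to the limit. By a partition of unity of the form $\sum\eta_j^2=1$, we may assume that the $v_h$ are supported in a chart where $\Omega=\{x_n>\omega(x')\}$ and $d\ge c(x_n-\omega(x'))$, with $c>0$. After the substitution $x_n=\omega(x')+ht$, the left-hand side becomes
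\[
\int_0^\infty\!\!\int(Z_hv_h^2)(x',\omega(x')+ht)\,dx'\,dt.
\]
We have $\|v_h(\cdot,\omega+ht)-v_h(\cdot,\omega)\|_{L^2}\le\sqrt{ht}\,\|\nabla v_h\|_H$, and the traces of $v_h$ converge strongly in $L^2(\Gamma)$. Hence the inner integral is bounded by $Ce^{-ct}(1+t)$ and converges to $\int Z(t\nu_n)v(x',\omega(x'))^2dx'$. We conclude by dominated convergence, since $d\gamma=dx'/\nu_n$.
\end{proof}

\begin{thm}\label{fixed}
a) $N(f)\le C\|f\|_Q$ for all $f\in Q$.

b) If $\Gamma$ is of class $C^1$, then $L\le\frac32\mu I$ for large $k$.

c) If $f_k\to f$ strongly in $Q$, then $N(f_k)\to\|f\|_Q$.
\end{thm}

\begin{proof}
\textbf{Step 1.} Let $(v_j)$ be an orthonormal basis of $H$ with $Av_j=h^{-2}t_jv_j$. For $f\in Q$ put $c_j=(f,v_j)_Q$. Then $(Sf,v_j)_H=h^2c_j/t_j$ and $Bv_j=t_j^2(1+t_j^2)^{-1}v_j$, so that
\begin{equation}
(Kf,f)_Q=h^4\sum_j\frac{c_j^2}{1+t_j^2},\qquad(Lf,f)_Q=h^4\sum_j\frac{c_j^2}{(1+t_j^2)^2}.\label{spec}
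\end{equation}
For $s>0$ put $\ell=h/\sqrt s$. Parseval's identity in $V_\alpha$ gives
\begin{equation}
m_k(s):=h\sum_j\frac{c_j^2}{t_j+s}=\frac1h\sup_{0\ne v\in V_\alpha}\frac{(f,v)_Q^2}{a_\alpha(v,v)+\ell^{-2}\|v\|_H^2}.\label{m}
\end{equation}

There is a smooth vector field $X$ with $-X\cdot\nu\ge1$ almost everywhere on $\Gamma$, see Grisvard (1985), Lemma 1.5.1.9. Let $\Lambda=\max_{\overline\Omega}|X|$ and $\|v\|_\ell^2=\|\nabla v\|_H^2+\ell^{-2}\|v\|_H^2$. Then
\begin{equation}
\int_\Gamma v^2d\gamma\le\int_\Omega\operatorname{div}(v^2X)\,dx\le(\Lambda+C\ell)\,\ell\,\|v\|_\ell^2,\label{trace}
\end{equation}
and so $m_k(s)\le(\Lambda+C\ell)s^{-1/2}\|f\|_Q^2$. Since $(1+t^2)^{-1}\le2(1+t)^{-1}$ for $t\ge0$, we obtain a).

The maximum of $(t+\frac12)(1+t^2)^{-2}$ on $t\ge0$ is $\frac{27}{40}$, attained at $t=\frac13$. Therefore
\[
(Lf,f)_Q\le\tfrac{27}{40}h^3m_k(\tfrac12)\le\tfrac{27}{20}(\Lambda+Ch)\,\mu\|f\|_Q^2.
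\]
If $\Gamma$ is of class $C^1$, then $\nu$ is continuous and $\Lambda$ can be taken arbitrarily close to $1$. This proves b).

\textbf{Step 2.} We fix $f$ and $s>0$, and we show that $m_k(s)\to s^{-1/2}\|f\|_Q^2$. In (\ref{m}) take $v=\eta e^{-d/\ell}$, where $\eta$ is smooth, vanishes on $\Gamma_1$ and has nonzero trace. Since $|\nabla d|=1$ almost everywhere in $\Omega$, Lemma \ref{layer} shows that the denominator equals
\[
2\ell^{-2}\int_\Omega\eta^2e^{-2d/\ell}dx+O(1)=\ell^{-1}\big(\|\eta\|_Q^2+o(1)\big).
\]
Thus $\liminf m_k(s)\ge s^{-1/2}(f,\eta)_Q^2/\|\eta\|_Q^2$. We let $\eta\to f$ in $Q$ to get the lower bound.

For the upper bound, extend $f$ by zero to $\Gamma$, and choose a smooth field $Y$ with $\|Y+f\nu\|_{L^2(\Gamma)}\le\varepsilon$. For $v\in V$,
\[
(f,v)_Q=\int_\Gamma(f+Y\cdot\nu)v\,d\gamma+\int_\Omega\operatorname{div}(ve^{-d/\ell}Y)\,dx.
\]
The modulus of the last integral is at most
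\[
\Big[\Big(2\int_\Omega e^{-2d/\ell}|Y|^2dx\Big)^{1/2}+\ell\,\|\operatorname{div}Y\|_H\Big]\|v\|_\ell.
\]
By (\ref{trace}) and Lemma \ref{layer}, uniformly in $v$,
\[
|(f,v)_Q|\le\big(\|f\|_Q+(1+\sqrt\Lambda)\varepsilon+o(1)\big)\sqrt\ell\,\|v\|_\ell.
\]
As $\varepsilon$ is arbitrary, the upper bound follows from (\ref{m}).

\textbf{Step 3.} The series in (\ref{m}) defines holomorphic functions on $\mathbb C\setminus(-\infty,0]$. They are locally uniformly bounded, because $|m_k(s)|\le m_k(1)\sup_{t\ge0}|(t+1)/(t+s)|$. By Vitali's theorem, the convergence of Step 2 also holds at $s=-i$. By (\ref{spec}),
\[
h^{-3}(Kf,f)_Q=\operatorname{Im}m_k(-i)\to\operatorname{Im}(e^{i\pi/4})\|f\|_Q^2=\frac{\|f\|_Q^2}{\sqrt2}.
\]
This is c) for a constant sequence, and the general case follows from a).
\end{proof}

The next theorem treats fluxes which may oscillate or be unbounded in $Q$. For $f\in Q$, we write $f_k\rightsquigarrow f$ if $N(f_k)$ is bounded and $Sf_k\to\widehat Sf$ strongly in $H$. The limit is unique because $\widehat S$ is injective.

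\begin{thm}\label{compact}
If $N(f_k)\to N_0<\infty$, then there is $f\in Q$ with $\|f\|_Q\le N_0$ such that $f_k\rightsquigarrow f$ along a subsequence.
\end{thm}

\begin{proof}
\textbf{Step 1.} We construct a boundary layer. The function
\[
F_0(t)=e^{-t/\sqrt2}\big(\cos(t/\sqrt2)+\sin(t/\sqrt2)\big)
\]
satisfies $F_0(0)=1$, $F_0'(0)=0$ and $\int_0^\infty(F_0^2+(F_0'')^2)\,dt=\sqrt2$. It can be approximated in $H^2(0,\infty)$ by functions $F_1\in C^\infty(\R)$ which vanish for large $t$ and equal $1$ on $(-\infty,2r_0]$ for some $r_0>0$. Let $\varrho$ be a radial mollifier on $\R^n$ supported in $|\xi|\le r_0$, and define
\[
\chi_h(x)=\int F_1\big(h^{-1}d(x+h\xi)\big)\varrho(\xi)\,d\xi,\qquad F(t)=\int F_1(t+\xi_1)\varrho(\xi)\,d\xi.
\]
Given $\varepsilon>0$, we choose $F_1$ and then decrease $r_0$ so that $\int_0^\infty(F^2+(F'')^2)\,dt\le\sqrt2(1+\varepsilon)^2$.

The function $\chi_h$ is smooth, equals $1$ where $d\le r_0h$, and vanishes where $d\ge Ch$. Also $|D^j\chi_h|\le Ch^{-j}$ for $j\le2$. By (\ref{blow}), for almost every $x\in\Gamma$, the functions $\xi\mapsto\chi_h(x+h\xi)$ converge to $F(\xi\cdot\nu(x))$ in $C^2_{loc}(\R^n)$.

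\textbf{Step 2.} Put $u_k=Sf_k$. We show that, along any subsequence,
\begin{equation}
w_k\rightharpoonup w\text{ in }H\quad\Longrightarrow\quad\limsup|(u_k,w_k)_H|\le N_0\|\widehat Gw\|_{L^2(\Gamma)}.\label{dual}
\end{equation}
Let $p_k=Gw_k$ and $\widetilde p_k=\chi_hp_k$. By interior regularity, $p_k-\widetilde p_k$ is an $H^2$ function with compact support in $\Omega$. Thus $\widetilde p_k\in D(A)$ and
\[
(u_k,w_k)_H=(f_k,p_k)_Q=(f_k,\widetilde p_k)_Q=(u_k,A\widetilde p_k)_H.
\]
Since $\|B^{1/2}u_k\|_H^2=\mu N(f_k)^2$ and $B^{-1}=I+h^{-4}G^2$, the Cauchy--Schwarz inequality gives
\[
(u_k,w_k)_H^2\le\frac{N(f_k)^2}{\sqrt2}\Big[h^3\|A\widetilde p_k\|_H^2+h^{-1}\|\widetilde p_k\|_H^2\Big].
\]
We have $A\widetilde p_k=\chi_hw_k-2\nabla\chi_h\cdot\nabla p_k-p_k\Delta\chi_h$, and the first two terms are $O(h^{-1})$ in $H$. We apply Lemma \ref{alpha}, and Lemma \ref{layer} with $Z_h=\chi_h^2+(h^2\Delta\chi_h)^2$. They show that the bracket converges to
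\[
\int_0^\infty(F^2+(F'')^2)\,dt\ \|\widehat Gw\|_{L^2(\Gamma)}^2.
\]
Letting $\varepsilon\to0$, we obtain (\ref{dual}).

\textbf{Step 3.} If $\|u_k\|_H\to\infty$ along a subsequence, a weakly convergent subsequence of $w_k=u_k/\|u_k\|_H$ contradicts (\ref{dual}). So we may assume that $u_k\rightharpoonup u$ in $H$. The choice $w_k=u_k-u$ in (\ref{dual}) shows that the convergence is strong. The choice $w_k=w$ gives
\[
|(u,w)_H|\le N_0\|\widehat Gw\|_{L^2(\Gamma)}\qquad\forall w\in H.
\]
By the Riesz theorem, there is $f\in L^2(\Gamma)$ of norm at most $N_0$ with $(u,w)_H=\int_\Gamma f\,\widehat Gw\,d\gamma$ for all $w$. Equivalently,
\begin{equation}
u\in V_{\widehat\alpha},\qquad a_{\widehat\alpha}(u,v)=\int_\Gamma fv\,d\gamma\quad\forall v\in V_{\widehat\alpha}.\label{ulim}
\end{equation}
If $\widehat\alpha=\infty$, this means $u=\widehat S(f|_{\Gamma_2})$, and the proof is complete.

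If $\widehat\alpha<\infty$, it remains to show that $f=0$ on $\Gamma_1$. Let $v\in C_c^\infty(\R^n)$ with $\operatorname{supp}v\cap\Gamma\subset\Gamma_1$. Choose a smooth $\eta$ which equals $1$ near $\operatorname{supp}v$ and vanishes on $\Gamma_2$. From $a_\alpha(u_k,\eta^2u_k)=0$ we get $\|\eta\nabla u_k\|_H\le2\|u_k\nabla\eta\|_H$, so $\eta u_k\rightharpoonup\eta u$ in $V$. We can therefore pass to the limit in $a_\alpha(u_k,v)=0$. By (\ref{ulim}), $\int_\Gamma fv\,d\gamma=0$, as required.
\end{proof}

\begin{cor}\label{split}
a) There are positive numbers $\varepsilon_k\to0$ such that
\[
\|Sf\|_H^2\le(1+\varepsilon_k)\,\sigma^2N(f)^2\qquad\forall f\in Q.
\]

b) If $f_k\rightsquigarrow f$ and $f_k'=f_k-f$, then $\mu^{-1}(Kf,f_k')_Q\to0$ and
\begin{equation}
\mu^{-1}(Lf_k,f_k)_Q=\tfrac34\|f\|_Q^2+\mu^{-1}(Lf_k',f_k')_Q+o(1).\label{Lsplit}
\end{equation}
\end{cor}

\begin{proof}
a) Otherwise there are $\varepsilon>0$ and, along a subsequence, fluxes with $N(f_k)=1$ and $\|Sf_k\|_H\ge(1+\varepsilon)\sigma$. Theorem \ref{compact} gives $f$ with $\|f\|_Q\le1$ and $\|\widehat Sf\|_H\ge(1+\varepsilon)\widehat\sigma$, which is impossible.

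b) For $\tau\in[\frac12,2]$, let $K_\tau$ be the operator $K$ with $\tau M_1$ in place of $M_1$. In (\ref{spec}), the weight $(1+t^2)^{-1}$ becomes $\tau(1+\tau t^2)^{-1}$. This weight and its second derivative in $\tau$ are bounded by $C(1+t^2)^{-1}$. Its first derivative at $\tau=1$ is the weight of $L$. Put
\[
\Psi_k(\tau)=\mu^{-1}(K_\tau f,f)_Q,\qquad\Theta_k(\tau)=\mu^{-1}(K_\tau f,f_k')_Q.
\]
By Theorem \ref{fixed}, $\Psi_k(\tau)\to\tau^{3/4}\|f\|_Q^2$. For each real $c$ we have $f+cf_k'\rightsquigarrow f$. Theorem \ref{compact}, applied with $\tau M_1$, then gives
\[
\liminf\big(\Psi_k(\tau)+2c\,\Theta_k(\tau)+Cc^2\big)\ge\tau^{3/4}\|f\|_Q^2.
\]
Taking $c$ small and of either sign, we deduce that $\Theta_k(\tau)\to0$.

By the Cauchy--Schwarz inequality, the second derivatives of $\Psi_k$ and $\Theta_k$ are uniformly bounded. Hence pointwise convergence implies convergence of the first derivatives. At $\tau=1$ we obtain $\mu^{-1}(Lf,f)_Q\to\frac34\|f\|_Q^2$ and $\mu^{-1}(Lf,f_k')_Q\to0$, which give (\ref{Lsplit}).
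\end{proof}

\section{\large Sharp Estimations}

Fix $\alpha_0>0$. From now on, $X\sim Y$ means that $X/Y\to1$ when $M_1\to0$, uniformly in $\alpha\in[\alpha_0,\infty]$ and in all the values of $M_2$ allowed in the statement. We put
\[
\delta=M_2+\mu,\qquad\beta=\mu/\delta.
\]
To prove such a relation, it suffices to obtain it along a subsequence of any given sequence of parameters. We may thus assume (\ref{seq}), and also that $\beta$ converges in $[0,1]$.

Let $\varphi_k\in Q$ be a unit vector with $S^*S\varphi_k=\sigma^2\varphi_k$. Since $|S\varphi_k|\le S|\varphi_k|$, we can take $\varphi_k\ge0$. By Lemma \ref{alpha} and the compactness of $\widehat S$, we may assume that $\varphi_k$ converges strongly in $Q$. Then $N(\varphi_k)\to1$ by Theorem \ref{fixed}.

\subsection{Estimations with respect to the heat flux}

\begin{thm}\label{flux}
For all $M_2>0$,
\[
\kappa_2\sim\sigma\max_{0<\theta\le1}\frac{\sqrt\theta}{M_2+\theta\mu}=
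\begin{cases}\sigma/(M_2+\mu)&\text{if }M_2\ge\mu,\\ \sigma/(2\sqrt{M_2\,\mu})&\text{if }M_2\le\mu.\end{cases}
\]
\end{thm}

\begin{proof}
The maximum is attained at $\theta=\min(1,M_2/\mu)$, which gives the last equality.

\textbf{Step 1 (upper bound).} Let $y,r\in Q$ and $e=e(y,S^*(I-B)Sr)\ne0$. Define $\theta\in(0,1]$ by $\|Se\|_H^2=\theta\sigma^2\|e\|_Q^2$. By Corollary \ref{split} a) and (\ref{energy}),
\[
\frac{M_2+\theta\mu}{1+\varepsilon_k}\|e\|_Q^2\le M_2\|e\|_Q^2+(Ke,e)_Q\le\|Sr\|_H\|Se\|_H=\sqrt\theta\,\sigma\|Sr\|_H\|e\|_Q.
\]
The upper bound follows from (\ref{kappa}).

\textbf{Step 2 (construction of the examples).} In this step $k$ is fixed. We take $r=\varphi_k$, so that $\|Sr\|_H=\sigma$ and
\[
\psi:=S^*(I-B)Sr=\sigma^2\varphi_k-K\varphi_k.
\]
For a measurable set $E\subset\Gamma_2$, the Lax--Milgram theorem gives a unique $e_E\in Q$, vanishing outside $E$, with
\[
M_2e_E=\mathbf 1_E\,(\psi-Ke_E).
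\]
It satisfies $\|e_E\|_Q\le\|\psi\|_Q/M_2$. Define
\[
y_E=(2\cdot\mathbf 1_E-1)\,|\psi-Ke_E|.
\]
The functions $y_E$ and $y_E+\psi-Ke_E$ are both nonnegative on $E$ and both nonpositive outside $E$. Hence $e_E$ solves (\ref{eeq}) with $y=y_E$. By Theorem \ref{char} b),
\begin{equation}
\kappa_2\ge\|e_E\|_Q/\sigma\qquad\text{for every measurable }E\subset\Gamma_2.\label{sets}
\end{equation}

Let $\theta\in(0,1]$. Divide $\Gamma_2$ into finitely many cells of diameter less than $1/j$, and let $E_j$ contain the fraction $\theta$ of the measure of each cell. Then $\mathbf 1_{E_j}\to\theta$ weakly$^*$ in $L^\infty(\Gamma_2)$. Since $K$ is compact, $(\psi-Ke_{E_j})/M_2$ converges strongly to some $f\in Q$ along a subsequence. It follows that
\[
e_{E_j}\rightharpoonup\theta f,\qquad\|e_{E_j}\|_Q^2\to\theta\|f\|_Q^2,\qquad(M_2+\theta K)f=\psi.
\]
From (\ref{sets}) we deduce
\begin{equation}
\kappa_2\ge\frac{\sqrt\theta}\sigma\,\|(M_2+\theta K)^{-1}\psi\|_Q\qquad\forall\theta\in(0,1].\label{relax}
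\end{equation}

\textbf{Step 3 (lower bound).} We let $k\to\infty$. Since $\|K\|\le C\mu$, the functions $\psi$ converge strongly in $Q$ to a limit of norm $\widehat\sigma^2$. By Theorem \ref{fixed} c), $(K\psi,\psi)_Q=(1+o(1))\mu\|\psi\|_Q^2$. Every positive invertible operator $P$ satisfies $\|\psi\|^4\le(P\psi,\psi)(P^{-1}\psi,\psi)$. Hence, uniformly in $\theta$,
\begin{equation}
\|(M_2+\theta K)^{-1}\psi\|_Q\ge\frac{\|\psi\|_Q^3}{((M_2+\theta K)\psi,\psi)_Q}=(1+o(1))\frac{\sigma^2}{M_2+\theta\mu}.\label{jensen}
\end{equation}
The lower bound follows from (\ref{relax}) and (\ref{jensen}).
\end{proof}

\begin{rem}
The examples use the starting flux $q=\qs+\varphi_k\ge0$. Thus Theorem \ref{flux} remains true if (\ref{E2}) is only required for $q\in U_{ad}$.
\end{rem}

\subsection{Estimations with respect to the internal energy}

We use the bilinear form $\E(f,\eta)=\delta^{-1}((M_2+K)f,\eta)_Q$, and we write
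\[
\E(f)=\E(f,f)=(1-\beta)\|f\|_Q^2+\beta N(f)^2.
\]

\begin{lem}\label{budget}
Assume that $\E(f_k)\le\|Sf_k\|_H$. Then, along a subsequence, $f_k\rightsquigarrow f$ for some $f\in Q$, and $f_k'=f_k-f$ satisfies
\[
\E(f,f_k')\to0,\qquad\limsup\E(f_k')\le\widehat\sigma\|f\|_Q-\|f\|_Q^2.
\]
In particular, $\|f\|_Q\le\widehat\sigma$.
\end{lem}

\begin{proof}
By Theorem \ref{fixed} a) and Corollary \ref{split} a), $N(f_k)^2\le C\E(f_k)\le C'N(f_k)$. So $N(f_k)$ and $\E(f_k)$ are bounded, and Theorem \ref{compact} gives $f$.

We claim that $(1-\beta)(f,f_k')_Q\to0$. If $\beta\to1$, this follows from the boundedness of $\sqrt{1-\beta}\,\|f_k'\|_Q$. Otherwise $f_k$ is bounded in $Q$. Each weak limit point has the same image as $f$ under $\widehat S$, so $f_k'\rightharpoonup0$ and the claim holds again.

With Corollary \ref{split} b), the claim gives $\E(f,f_k')\to0$. Therefore $\E(f_k)=\|f\|_Q^2+\E(f_k')+o(1)$. We conclude because $\|Sf_k\|_H\to\|\widehat Sf\|_H\le\widehat\sigma\|f\|_Q$.
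\end{proof}

\begin{thm}\label{source}
If $\Gamma$ is of class $C^1$, or if $M_2\le\mu/2$, then
\[
\kappa_1\sim\frac{\sqrt3}2\sqrt{\frac\mu{M_1}}\ \frac\sigma{M_2+\mu}.
\]
The asymptotic lower bound holds without either of these two hypotheses.
\end{thm}

\begin{proof}
Let $y_k\in Q$ and $\|w_k\|_H=1$, and put $f_k=\delta\,e(y_k,S^*w_k)$. By Theorem \ref{char}, the supremum of $\mu^{-1}(Lf_k,f_k)_Q$ over these choices equals $M_1\delta^2\kappa_1^2/\mu$. We must show that it tends to $\frac34\widehat\sigma^2$. By (\ref{energy}), $\E(f_k)\le(w_k,Sf_k)_H\le\|Sf_k\|_H$. Thus Lemma \ref{budget} applies to every such sequence, and we put $x=\|f\|_Q$.

\textbf{Step 1 (upper bound).} For large $k$,
\[
\mu^{-1}(L\eta,\eta)_Q\le\tfrac32\E(\eta)\qquad\forall\eta\in Q.
\]
If $M_2\le\mu/2$, this follows from $L\le K$ and $\beta\ge\frac23$. If $\Gamma$ is of class $C^1$, it follows by combining $L\le\frac32\mu I$ and $L\le K$ with the weights $1-\beta$ and $\beta$. Now (\ref{Lsplit}) and Lemma \ref{budget} give
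\[
\limsup\mu^{-1}(Lf_k,f_k)_Q\le\tfrac34x^2+\tfrac32(\widehat\sigma x-x^2)=\tfrac34\widehat\sigma^2-\tfrac34(\widehat\sigma-x)^2\le\tfrac34\widehat\sigma^2.
\]

\textbf{Step 2 (lower bound).} Take $w_k=S\varphi_k/\sigma$, so that $S^*w_k=\sigma\varphi_k$. Let $e_k=\sigma(M_2+K)^{-1}\varphi_k$ and $y_k=M_2|e_k|$. Then $e_k$ solves (\ref{eeq}), so $f_k=\delta e_k$, and
\[
\|Sf_k\|_H\ge(w_k,Sf_k)_H=\sigma^2\delta\,((M_2+K)^{-1}\varphi_k,\varphi_k)_Q\ge\frac{\sigma^2}{\E(\varphi_k)}\to\widehat\sigma^2.
\]
Hence $\widehat\sigma x\ge\|\widehat Sf\|_H\ge\widehat\sigma^2$. By (\ref{Lsplit}), $\liminf\mu^{-1}(Lf_k,f_k)_Q\ge\frac34x^2\ge\frac34\widehat\sigma^2$.
\end{proof}

\begin{cor}\label{equal}
If $M_1=M_2=M\to0$, then, with $\Gamma$ only Lipschitz,
\[
\kappa_1\sim\sqrt3\;2^{-3/4}\sigma M^{-7/8},\qquad\kappa_2\sim2^{-3/4}\sigma M^{-7/8}.
\]
\end{cor}

\begin{proof}
Here $M_2/\mu=\sqrt2M^{1/4}\to0$, so Theorems \ref{flux} and \ref{source} apply.
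\end{proof}

\begin{rem}
The geometry and the coefficient $\alpha$ enter these laws only through $\sigma$. For example, let $\Omega$ be the planar annulus $r_1<|x|<r_2$, with $\Gamma_1$ the inner circle. By symmetry the constants are eigenfunctions of $S^*S$. They are not orthogonal to $\varphi_k\ge0$, so their eigenvalue is $\sigma^2$. Computing $S1$ gives
\[
\sigma^2=r_2\int_{r_1}^{r_2}\Big(\log\frac r{r_1}+\frac1{\alpha r_1}\Big)^2r\,dr.
\]
\end{rem}

\subsection{Estimations without restrictions}

Let $\kappa_2^0$ be the best constant in (\ref{E2}) when $U_{ad}$ is replaced by $Q$ in all the control problems. The next theorem shows that the change of law in Theorem \ref{flux} is due to the restriction $q\ge0$.

\begin{thm}\label{free}
If $M_1\to0$, $\alpha\ge\alpha_0$ and $M_2/\mu\to c\in[0,1]$, then
\[
\frac{\kappa_2^0}{\kappa_2}\to\frac{2\sqrt c}{1+c}.
\]
In particular, $(M_2+\mu)\kappa_2^0/\sigma\to1$ if $c>0$, and $\kappa_2^0=o(M^{-7/8})$ if $M_1=M_2=M$.
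\end{thm}

\begin{proof}
The proof of Theorem \ref{char} a), without the positive parts, gives the second formula in (\ref{kappa}) for $\kappa_2^0$, with $(M_2+K)^{-1}\psi$ in place of $e(y,\psi)$. By (\ref{jensen}) with $\theta=1$, we have $\delta\kappa_2^0\ge\widehat\sigma-o(1)$.

Conversely, let $\|w_k\|_H\le1$ and $f_k=\delta(M_2+K)^{-1}S^*w_k$. Then $\E(f_k,\eta)=(w_k,S\eta)_H$ for all $\eta\in Q$. The choice $\eta=f_k$ shows that Lemma \ref{budget} applies. The choice $\eta=f_k'$ gives
\[
\E(f_k')=(w_k,Sf_k')_H-\E(f,f_k')\to0.
\]
Hence $\sqrt{1-\beta}\,\|f_k\|_Q\le\sqrt{1-\beta}\,\widehat\sigma+o(1)$. The two bounds yield
\[
\sqrt{1-\beta}\,\delta\kappa_2^0=\sqrt{1-\beta}\,\widehat\sigma+o(1).
\]
By Theorem \ref{flux}, $2\sqrt{\beta(1-\beta)}\,\delta\kappa_2\to\widehat\sigma$. Since $\beta\to1/(1+c)$, the result follows.
\end{proof}

\subsection{Estimations for a fixed desired state}

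The examples above depend on the costs. We now show that fixing $z_d$ does not improve the constants, except on a meager set.

\begin{thm}\label{generic}
Fix $\alpha\in(0,\infty]$, $b$, and a sequence of costs $(M_1,M_2)$ with $M_1\to0$. For all $z_d$ in a dense $G_\delta$ subset of $H$,
\[
\limsup_{k\to\infty}\frac{\kappa_i(z_d)}{\kappa_i}=1,\qquad i=1,2.
\]
\end{thm}

\begin{proof}
Let $O_{i,m}$ be the set of those $z_d$ such that $\kappa_i(z_d)>(1-1/m)\kappa_i$ for some $k\ge m$. It is open by Theorem \ref{char} b). By Baire's theorem, it suffices to show that it is dense.

Let $\eta\in C_c^\infty(\Omega)$ and $\zeta_0=\eta+M_1\Delta^2\eta$. Then $B\zeta_0=M_1A^2\eta$, and therefore
\[
S^*B\zeta_0=M_1(A\eta)|_{\Gamma_2}=0.
\]
Fix $k\ge m$ so large that $\kappa_i>0$ and $\zeta_0$ is as close to $\eta$ as we wish. Choose $\zeta_1\in H$ with $\kappa_i(u_{(0,0)}+\zeta_1)>(1-1/m)\kappa_i$, and let $y_1$ be the corresponding solution of (\ref{yeq}).

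For $t>0$, the solution of (\ref{yeq}) with $\zeta=\zeta_0+t\zeta_1$ is $ty_1$. By the homogeneity of $e$, the expressions (\ref{kappa}) take the same value at $ty_1$ and at $y_1$. Thus $u_{(0,0)}+\zeta_0+t\zeta_1\in O_{i,m}$ for every $t>0$. Letting $t\to0$, we see that $u_{(0,0)}+\eta$ lies in the closure of $O_{i,m}$. These points are dense in $H$.
\end{proof}

\section{\large The Vectorial Optimal Control as a Fixed Point}

The operator of Gariboldi and Tarzia (2015) is $W(g,q)=(-p_{(g,q)}/M_1,\,p_{(g,q)}/M_2)$. Its linear part is symmetric for the scalar product $M_1(\cdot,\cdot)_H+M_2(\cdot,\cdot)_Q$, with quadratic form $-\|Gg-Sq\|_H^2$. Its spectral radius is therefore at least $\|G\|^2/M_1$, and $W$ is not a contraction when $M_1\le\|G\|^2$.

We consider instead the operator $T:Q\to U_{ad}$ given by $Tq=\qs(\gs(q))$. We put
\[
\|q\|_*^2=M_2\|q\|_Q^2+\|Sq\|_H^2,\qquad\rho=1-\inf_{0\ne e\in Q}\frac{((M_2+K)e,e)_Q}{\|e\|_*^2}.
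\]
Part a) below is the classical argument for alternating minimization.

\begin{thm}\label{fixedpoint}
a) For all $M_1,M_2>0$, $\alpha\in(0,\infty]$ and $z_d\in H$, the operator $T$ is a contraction for $\|\cdot\|_*$, with constant $\rho<1$ and fixed point $\qv$.

b) For all $M_1,M_2,\alpha$, there are $z_d\in H$ and $q\in U_{ad}\setminus\{\qv\}$ such that $T^jq-\qv=\rho^j(q-\qv)$ for every $j\ge0$.

c) For all $M_2>0$,
\[
1-\rho\sim\frac{M_2+\mu}{M_2+\sigma^2}.
\]
In particular, $1-\rho\sim M^{3/4}/(\sqrt2\,\sigma^2)$ if $M_1=M_2=M$.
\end{thm}

\begin{proof}
a) Let $D=M_2+S^*S$, and let $\Pi$ be the projection onto $U_{ad}$ for the norm $\|\cdot\|_*$. Then $\qs(g)=\Pi D^{-1}S^*(Gg-\zeta)$. By Lemma \ref{elim}, $G\gs(q)=(I-B)(Sq+\zeta)$, and so
\[
Tq=\Pi(Rq-D^{-1}S^*B\zeta),\qquad R=D^{-1}(S^*S-K).
\]
For the scalar product of $\|\cdot\|_*$, the operator $R$ is symmetric, nonnegative, compact and nonzero. Its norm is $\rho\le\sigma^2/(M_2+\sigma^2)$. Since $\Pi$ is nonexpansive and $T\qv=\qv$, we obtain a).

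b) Let $Re=\rho e$ with $e\ne0$. Then $\rho M_2e=S^*((1-\rho)I-B)Se$, so $e=S^*v$ for some $v\in H$. By the proof of Lemma \ref{elim} b), there is $z_d$ for which $y=M_2S^*|v|$. As $G$ preserves nonnegativity, $\qv=S^*|v|\ge|e|$. Since $y=M_2\qv$, equation (\ref{yeq}) reads $\qv=R\qv-D^{-1}S^*B\zeta$. Therefore
\[
T(\qv+te)=\Pi(\qv+t\rho e)=\qv+t\rho e\qquad(0\le t\le1),
\]
and we take $q=\qv+e$.

c) For $e\ne0$, define $\theta\in(0,1]$ by $\|Se\|_H^2=\theta\sigma^2\|e\|_Q^2$. For large $k$ we have $\mu\le\sigma^2$, and Corollary \ref{split} a) gives
\[
(1+\varepsilon_k)\frac{((M_2+K)e,e)_Q}{\|e\|_*^2}\ge\frac{M_2+\theta\mu}{M_2+\theta\sigma^2}\ge\frac{M_2+\mu}{M_2+\sigma^2}.
\]
On the other hand, the choice $e=\varphi_k$ gives $1-\rho\le(M_2+\mu N(\varphi_k)^2)/(M_2+\sigma^2)$, and $N(\varphi_k)\to1$.
\end{proof}

\end{document}
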